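\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Pb}{\bar{\mathcal{P}}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\boxend}{\hfill$\Box$}

\title{\LARGE \bf Nodal importance with whole-mission guarantees for\\ multi-agent persistent monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of heterogeneous agents patrols a network whose nodes carry concave, eventually constant rewards that reset at each visit. Sequential greedy planning is known to attain half of the optimum of one planning window, and a heuristic nodal importance term has been used to account for the rest of the mission. We construct nodal terms that give a guarantee against the optimum of the whole mission. Each term uses one node's reward function and visit record, and does not use the map. Suppose that the window length $H$ exceeds the diameter $D$ of every agent's travel graph. Then one deterministic greedy pass per window collects a fraction $(1-D/H)(1-1/\e)$ of the optimum, up to an error that grows as the square root of the mission length. If rewards also recover slowly compared with $H$, the factor $1-1/\e$ improves to nearly $\rho(\psi)$, an explicit constant of the reward shape $\psi$ that is about $0.770$ for Poisson event detection. For every shape with finite initial slope, exceeding $\rho(\psi)$ in this regime is NP-hard, already when each agent moves on its own tree. We also give a closed-form terminal reward that approaches $1-1/\e$ in the same regime, and polynomial-time versions for slow rewards on undirected networks. Finally, we show that a window of order $D$ is necessary if far nodes are known only through their rewards and distances.
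\end{abstract}

\section{Introduction}
In persistent monitoring, a few mobile agents repeatedly inspect many locations, and an inspection is worth more the longer the location has been left alone. Rezazadeh and Kia~\cite{RK} model this by giving each node $v$ the reward
\begin{equation}\label{eq:reward}
R_v(t)=\psi_v(t-\bar t_v),
\end{equation}
where $\bar t_v$ is the time of the last visit and $\psi_v$ is concave and increasing. For the detection of Poisson events, $\psi_v(a)=1-\e^{-\lambda_v a}$. Their goal is a tractable policy that tolerates changes during operation and has a known gap to the best reward of the mission.

Their solution plans over a short window, in which the agents choose their routes greedily, one after another. A \emph{nodal importance} term, similar in purpose to the terminal cost of model predictive control, stands in for what happens after the window. Submodularity gives a factor $1/2$. As noted in~\cite{ZGK}, this factor refers to the optimum of one window and not to that of the mission.

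We ask what the nodal importance should be for the scheme to have a guarantee over the mission, and how good that guarantee can be. The exact terminal reward is the optimal value function, which couples the ages of all the nodes. We show that, once the window is long enough to cross the network, a sum of terms that the nodes compute separately is enough for a constant factor. For slowly recovering rewards it is enough for the best factor that any polynomial-time method can guarantee.

\emph{Related work}: Within one window, distributed continuous greedy methods raise $1/2$ to nearly $1-1/\e$ through repeated communication~\cite{Robey,RK2}. Submodular team rewards over time are studied in~\cite{Chen,ZGK}. For one agent on a complete graph with unit travel times, \eqref{eq:reward} is the recharging bandit problem of Kleinberg and Immorlica~\cite{KI}. They show that greedy play attains $1/2$, and they obtain an approximation scheme from a concave program in the visit rates; see also~\cite{PCS}. Index policies with factor $1/2$ for related restless bandits are derived from a global linear program in~\cite{GMS}. Routing with exponential rewards is studied in~\cite{DGMPS}, and the version with concave rewards on a metric is raised in~\cite{KK}.

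Several of our tools are borrowed. Changing the objective of a greedy or local rule to reach $1-1/\e$ is familiar from online allocation~\cite{MSVV}, covering games~\cite{Gairing} and local search~\cite{FW}. Our self-tuning term combines rollout of a random policy~\cite{BTW} with online gradient ascent~\cite{Zink}, in the manner of approachability arguments~\cite{ABH}. The constant $\rho(\psi)$ is the loss of independent rounding of visit rates. It is an analogue, for gaps in time, of the Poisson concavity ratio of~\cite{BFF}. The hardness proof adapts a reduction from maximum coverage to welfare maximization~\cite{Feige,KLMM,KPV}. What we add is that the greedy scheme of~\cite{RK} reaches these constants with no global program and no randomization, and that $\rho(\psi)$ is a hardness threshold for each reward shape.

\emph{Statement of contribution}: We work in discrete time with rewards that saturate, missions that are long, and windows of length $H$ greater than the travel diameter $D$.
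\begin{itemize}
\item A closed-form terminal reward, which depends only on $\psi_v$ and the age of $v$, gives the factor $1-1/\e-D/H-\delta$. Here $\delta$ is small when recovery is slow compared with $H$, and it can be omitted for one agent (Theorem~\ref{thm:closed}).
\item A self-tuning nodal term gives the factor
$(1-D/H)\max\{1-1/\e,\,(1-\delta)\min_v\rho(\psi_v)\}$
for any team, on directed travel graphs that may differ between agents (Theorem~\ref{thm:tuned}). Corollary~\ref{cor:large} avoids enumerating all routes of the window.
\item For each shape $\psi$ with finite initial slope, exceeding $\rho(\psi)$ is NP-hard for slow rewards on agent-specific trees (Theorem~\ref{thm:hard}). On such instances, $\rho(\psi)$ is therefore the exact approximation threshold.
\item With $H<D/4$, a controller that knows far nodes only through their rewards, ages and distances cannot guarantee more than a fraction $4/D$ (Theorem~\ref{thm:horizon}).
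\end{itemize}
We know of no earlier terminal reward for this scheme with a guarantee over the whole mission.

\section{Problem Formulation}
Time is divided into slots. Agent $i\in\{1,\dots,M\}$ crosses one arc of a directed graph $\GG^i$ per slot, and $\VV$ is the union of the node sets of these graphs. An edge with a longer integer travel time is subdivided by waypoints, which are nodes with zero reward.

A node is visited at time $t\ge1$ if some agent is there. If its previous visit was at time $t-a$, the team collects $\psi_v(a)$, however many agents are present. The initial positions are arbitrary, and each node has an arbitrary last visit at a time at most $0$. The \emph{age} of a node is the time since its last visit. We write $\RR_T$ for the reward of our policy over slots $1,\dots,T$, and $\RR_T^\star$ for the optimum from the same initial state.

\begin{assump}\label{as:graph}
Each $\GG^i$ has a loop at every node, and each of its nodes can be reached from any other in at most $D$ steps.
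\end{assump}

\begin{assump}\label{as:reward}
Each $\psi_v$ is concave and nondecreasing, has $\psi_v(0)=0$, and is constant from an integer $\Theta$ on. It is linear between consecutive integers.
\end{assump}

Both assumptions hold throughout. A bounded concave reward, such as $1-\e^{-\lambda a}$, is within a factor $1-\epsilon$ of its truncation at a large enough $\Theta$, so it is covered at that additional loss. Let $\Psi=\sum_v\psi_v(\Theta)$. Nodes with zero reward are omitted from all sums, minima and maxima over nodes.

We take $T=KH$ with $H>D$, and set $h=H-D$. Window $k$ is $W_k=\{(k-1)H+1,\dots,kH\}$. We call the last $h$ slots of a window \emph{active}. A \emph{policy} of agent $i$ for a window is a walk of $H$ steps in $\GG^i$ from its current position. For a set $\Pb$ of policies, $\RR(\Pb)$ is the reward that they collect in the window.

For integers $\theta\ge1$, let
$$\mu_v(\theta)=2\psi_v(\theta)-\psi_v(\theta-1)-\psi_v(\theta+1)\ge0.$$
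This vanishes for $\theta>\Theta$, and summing twice gives
\begin{equation}\label{eq:mix}
\psi_v(a)=\sum\nolimits_\theta\mu_v(\theta)\min\{a,\theta\}.
\end{equation}
So $\psi_v$ is a mixture of ramps with recovery times $\theta$. We compare these times with the window through
\begin{equation}\label{eq:delta}
r(\theta)=\min\{1,H/\theta\},\qquad
\delta=\max_v\frac{\sum_\theta\mu_v(\theta)r(\theta)}{\sum_\theta\mu_v(\theta)}.
\end{equation}
Since $r$ is nonincreasing, Chebyshev's sum inequality gives, for every nonnegative nondecreasing $f$,
\begin{equation}\label{eq:cheb}
\sum\nolimits_\theta\mu_v(\theta)(1-r(\theta))f(\theta)\ge(1-\delta)\sum\nolimits_\theta\mu_v(\theta)f(\theta).
\end{equation}

Let $\xi$ be an exponential random variable with mean one. For $0<\alpha\le1$, define
\begin{equation}\label{eq:rho}
\rho_\alpha(\psi)=\inf_{m>0}\frac{\alpha\,\EE\,\psi(m\xi/\alpha)}{\psi(m)},\qquad \rho=\rho_1.
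\end{equation}
Thus $\rho(\psi)$ compares Poisson visits with evenly spaced visits of the same rate. Because $\EE\min\{m\xi,\theta\}=m(1-\e^{-\theta/m})$, we have for $x>0$
\begin{align}
\sum\nolimits_\theta\mu_v(\theta)&(1-\e^{-\alpha x\theta})=\alpha x\,\EE\,\psi_v\big(\xi/(\alpha x)\big)\nonumber\\
&\ge\rho_\alpha(\psi_v)\sum\nolimits_\theta\mu_v(\theta)\min\{1,x\theta\}.\label{eq:poisson}
\end{align}
The inequality between the two sums also holds for $x=0$. From $1-\e^{-\alpha y}\ge(1-\e^{-\alpha})\min\{1,y\}$ we get $\rho_\alpha(\psi_v)\ge1-\e^{-\alpha}$.

We end this section with two lemmas, proved in the appendix. A \emph{cell} is a pair $(v,I)$, where $I$ is a finite interval of integers. Its length is $\theta=|I|$ and its weight is $\mu_v(\theta)$, written $\mu$ in sums over cells. A visit to $v$ at a time in $I$ \emph{hits} the cell. The first hit \emph{closes} the cell, and until then it is \emph{open}. The given last visit before the mission counts as a hit.

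\begin{lem}[Reward as weight of cells]\label{lem:cells}
The reward of a visit equals the total weight of the cells that it closes. In particular, adding visits never lowers the total reward.
\end{lem}

Let $\ell_k(I)$ be the number of active slots of $W_k$ that lie in $I$.

\begin{lem}[Sampling the optimal mission]\label{lem:sample}
There are concave nondecreasing functions $z^\star_{v,i}$ on the nonnegative integers, with $z^\star_{v,i}(0)=0$ and $z^\star_{v,i}(h)\le1$, such that the following hold.

(a) Wherever agent $i$ is at the start of window $k$, it has a random policy that hits each cell $(v,I)$ during the active slots with probability at least $z^\star_{v,i}(\ell_k(I))$.

(b) Put $q_v(\theta)=\min\{1,\sum_iz^\star_{v,i}(\theta)\}$ and $Q=\sum_{v,\theta}\mu_v(\theta)q_v(\theta)$. Then $\RR_T^\star\le(T+H+\Theta)Q$ and $Q\le\Psi$.
\end{lem}

\section{Suboptimal policy design}
Algorithm~\ref{alg:main} is the sequential greedy scheme of~\cite{RK}, with windows executed in full and with nodal terms $\Phi_v^i$ in place of the heuristic term. Ties are broken arbitrarily.

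\begin{algorithm}[t]
\caption{Sequential greedy with nodal importance}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State $\Pb\gets\emptyset$
\For{$i=1,\dots,M$}
\State choose a policy $\mathsf p$ of agent $i$ that maximizes
\Statex \qquad\qquad $\RR(\Pb\cup\{\mathsf p\})+\sum_v\Phi^i_v(\Pb\cup\{\mathsf p\})$
\State $\Pb\gets\Pb\cup\{\mathsf p\}$
\EndFor
\State update the nodal terms, if they are self-tuning
\State execute $\Pb$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A closed-form terminal reward}
Let $a$ be the age of $v$ at the end of the window under $\Pb$. For every agent, take $\Phi_v^i(\Pb)=\Phi_v(a)$, where
\begin{equation}\label{eq:closed}
\Phi_v(a)=\sum\nolimits_\theta\mu_v(\theta)\sum\nolimits_{s=1}^{\min\{a,\theta\}}\big(1-\e^{s/\theta-1}\big).
\end{equation}
This is the part of the waiting reward $\psi_v(a)$ that we expect to collect later in any case. The optimal value function is not needed to compute it, and neither is the map or the team.

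\begin{thm}[Closed-form nodal importance]\label{thm:closed}
Algorithm~\ref{alg:main} with~\eqref{eq:closed} satisfies
$$\RR_T\ge\Big(1-\frac1\e-\frac DH-\delta-\frac{H+2\Theta}{T}\Big)\RR_T^\star.$$
If $M=1$, the term $\delta$ can be omitted.
\end{thm}

\begin{IEEEproof}
For a cell $(v,I)$ of length $\theta$, put
$$u_k=|I\cap(-\infty,kH]|/\theta,\qquad c_k=\e^{u_k-1}.$$
If $v$ has age $a$ at time $kH$, its open cells that contain $kH$ are those with $1\le\theta u_k\le\min\{a,\theta\}$. Cells that end earlier have $c_k=1$. Hence $\Phi_v$ is the sum of $\mu(1-c_k)$ over the open cells of $v$ that meet $W_k$. By Lemma~\ref{lem:cells}, closing a cell in window $k$ therefore raises the objective of step~4 by $\mu c_k$.

Agent $i$ gains at least as much as its random policy from Lemma~\ref{lem:sample} would gain in expectation. A cell that is open after the window was also open when agent $i$ chose. By concavity, the random policy hits it with probability at least $z^\star_{v,i}(\theta)\ell_k(I)/\theta$. Summing over the agents gives
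\begin{equation}\label{eq:window}
\sum_{\text{closed in }W_k}\mu c_k\ \ge\sum_{\text{open after }W_k}\mu c_k\,q_v(\theta)\frac{\ell_k(I)}\theta.
\end{equation}
Let $f$ be the window in which a cell is closed, with $f=K+1$ if it stays open. Write the weight of each closed cell as $\mu(1-c_f)+\mu c_f$ and apply~\eqref{eq:window} to the second parts. Keeping only cells with $I\subseteq[1,T]$, and using $q_v\le1$, we get
\begin{equation}\label{eq:bracket}
\RR_T\ge\sum_{(v,I):\,I\subseteq[1,T]}\mu\,q_v(\theta)\Big[1-c_f+\sum_{k<f}c_k\frac{\ell_k(I)}\theta\Big].
\end{equation}
This is valid for cells that stay open, since they have $c_f=1$.

Let $n(I)$ count the slots of $I$ that are not active. For the cells in~\eqref{eq:bracket}, $c_0=1/\e$ and $c_k\le1$. Also
$$c_k|I\cap W_k|/\theta=c_k(u_k-u_{k-1})\ge c_k-c_{k-1}.$$
So the sum in the bracket is at least $c_{f-1}-1/\e-n(I)/\theta$. Since $c_f-c_{f-1}\le u_f-u_{f-1}\le r(\theta)$, the bracket is at least
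$$1-1/\e-r(\theta)-n(I)/\theta.$$
The number of intervals of length $\theta$ in $[1,T]$ is between $T-\theta$ and $T$, and their values $n(I)/\theta$ sum to at most $KD=TD/H$. The function $q_v$ is nondecreasing, so~\eqref{eq:cheb} gives
$$\RR_T\ge(\kappa T-\Theta)Q,\qquad\kappa=1-1/\e-D/H-\delta.$$
If $\kappa T\le\Theta$, the claim is trivial. Otherwise it follows from Lemma~\ref{lem:sample}(b) and $(\kappa T-\Theta)/(T+H+\Theta)\ge\kappa-(H+2\Theta)/T$.

If $M=1$, then~\eqref{eq:window} holds with all cells that are open before $W_k$ on its right side. The sum in the bracket then includes $k=f$ for closed cells, and the loss $r(\theta)$ disappears.
\end{IEEEproof}

\subsection{Self-tuning nodal importance}
The closed form treats all reward shapes alike, and an agent that uses it does not anticipate the agents that choose after it. We remove both weaknesses by letting each node keep a forecast of its future visits.

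The forecast of node $v$ is a matrix $z\in[0,1]^{M\times h}$. Its entry $z_{i,j}$ is a guess of the probability that agent $i$ visits $v$ during $j$ consecutive active slots. For a cell $(v,I)$ of length $\theta$, write $j(\theta)=\min\{\theta,h\}$ and define
\begin{align}
y_{k,i}(I;z)&=z_{i,j(\theta)}\,\ell_k(I)/j(\theta)\in[0,1],\label{eq:y}\\
s_{k,i}(I;z)&=\prod\nolimits_{(k',i')>(k,i)}\big(1-y_{k',i'}(I;z)\big).\label{eq:s}
\end{align}
The order on pairs is lexicographic, the index $i=0$ is allowed in~\eqref{eq:s}, and $k'$ is not limited to $K$. Thus $s_{k,i}$ is the forecast probability that no later decision hits the cell.

Let $z_{v,k}$ be the forecast of $v$ in window $k$. Let $\mathcal C_{v,k}(\Pb)$ be the set of cells of $v$ that meet $W_k$, are open before $W_k$, and are not hit by $\Pb$. The nodal term for agent $i$ is the forecast reward of these cells:
\begin{equation}\label{eq:tuned}
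\Phi_v^i(\Pb)=\sum\nolimits_{\mathcal C_{v,k}(\Pb)}\mu\,\big(1-s_{k,i}(I;z_{v,k})\big).
\end{equation}
For the last agent this depends on $\Pb$ only through the terminal age of $v$. For earlier agents it also discounts visits that later agents are expected to duplicate.

To state the update, define
\begin{align}
Z_\theta(z)&=\frac{\theta}{j(\theta)}\sum\nolimits_iz_{i,j(\theta)},\nonumber\\
G_v(z)&=h\sum\nolimits_\theta\mu_v(\theta)\big(1-\e^{-Z_\theta(z)}\big).\label{eq:G}
\end{align}
The function $G_v$ is concave. Let $\Pb_i$ consist of the policies chosen by agents $1,\dots,i$ in window $k$, and put
\begin{equation}\label{eq:b}
(b_{v,k})_{i,j}=\sum_{\substack{\mathcal C_{v,k}(\Pb_{i-1})\\ j(\theta)=j}}\mu\,s_{k,i}(I;z_{v,k})\frac{\ell_k(I)}j.
\end{equation}
Starting from any $z_{v,1}$, node $v$ updates its forecast by
\begin{equation}\label{eq:update}
z_{v,k+1}=\mathrm{clip}\big[z_{v,k}+\eta_v\big(\nabla G_v(z_{v,k})-b_{v,k}\big)\big].
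\end{equation}
Here $\mathrm{clip}$ projects each entry to $[0,1]$, and $\eta_v=1/(\psi_v(\Theta)\sqrt T)$. The update uses only $\psi_v$ and the record of which agents visit $v$ and when.

\begin{thm}[Self-tuning nodal importance]\label{thm:tuned}
Algorithm~\ref{alg:main} with~\eqref{eq:tuned} and~\eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\RR_T\ge\Big(1-\frac DH\Big)\beta\,\RR_T^\star-3M(H+\Theta)\Psi\sqrt T,
\end{equation}
where $\beta=\max\{1-1/\e,\ (1-\delta)\min_v\rho(\psi_v)\}$.
\end{thm}

\begin{IEEEproof}
Let $z_v^\star$ be the matrix with entries $z^\star_{v,i}(j)$. It lies in $[0,1]^{M\times h}$. We first bound the progress in one window, then sum over windows, and finally compare with the optimum.

\emph{Step 1: one greedy pass.} Fix $k$ and let
$$J_i=\RR(\Pb_i)+\sum\nolimits_v\Phi_v^i(\Pb_i),\qquad 0\le i\le M.$$
Consider a cell in $\mathcal C_{v,k}(\Pb_{i-1})$, and let $\chi$ indicate whether agent $i$ hits it. It contributes $\mu[1-(1-y_{k,i})s_{k,i}]$ to $J_{i-1}$ and $\mu[1-(1-\chi)s_{k,i}]$ to $J_i$. Other cells contribute equally to both. Hence
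$$J_i-J_{i-1}=\sum\nolimits_v\sum\nolimits_{\mathcal C_{v,k}(\Pb_{i-1})}\mu\,s_{k,i}\,\big(\chi-y_{k,i}(I;z_{v,k})\big),$$
and step~4 maximizes $\sum\mu s_{k,i}\chi$. Since $\ell_k(I)\le j(\theta)$ and $z^\star_{v,i}$ is concave, the random policy of Lemma~\ref{lem:sample} has $\EE\chi\ge y_{k,i}(I;z_v^\star)$. The greedy choice therefore satisfies
\begin{equation}\label{eq:greedy}
\sum\mu s_{k,i}\,\chi\ge\sum\mu s_{k,i}\,y_{k,i}(I;z_v^\star).
\end{equation}
As $y_{k,i}$ is linear in $z$, summing over $i$ yields
\begin{equation}\label{eq:pass}
J_M-J_0\ge\sum\nolimits_v\langle b_{v,k},z_v^\star-z_{v,k}\rangle.
\end{equation}

\emph{Step 2: the two ends of the pass.} Let $E_{v,k}(z)$ be the sum of $\mu(1-s_{k,M}(I;z))$ over the cells of $v$ that contain $kH$ and are open after time $kH$. Then $0\le E_{v,k}\le\psi_v(\Theta)$. Cells that end within $W_k$ have $s_{k,M}=1$, so
$$J_M=\RR(\Pb_M)+\sum\nolimits_vE_{v,k}(z_{v,k}).$$
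Since $s_{k,0}=s_{k-1,M}$, the cells of $v$ that start before $W_k$ contribute $E_{v,k-1}(z_{v,k})$ to $J_0$.

Now take a cell that starts in $W_k$, and put $\ell(I)=\sum_{k'}\ell_{k'}(I)\le\theta$. From $1-y\le\e^{-y}$ and concavity,
\begin{equation}\label{eq:chord}
1-s_{k,0}\ge1-\e^{-Z_\theta\ell(I)/\theta}\ge\frac{\ell(I)}\theta\big(1-\e^{-Z_\theta}\big).
\end{equation}
By periodicity, the sum of $\ell(I)$ over the intervals of length $\theta$ that start in $W_k$ equals
\begin{equation}\label{eq:count}
\sum\nolimits_{I:\,|I|=\theta}\ell_k(I)=\theta h.
\end{equation}
So the cells of $v$ that start in $W_k$ contribute at least $G_v(z_{v,k})$ to $J_0$.

Put $g_{v,k}=\nabla G_v(z_{v,k})-b_{v,k}$. Concavity of $G_v$ gives
$$G_v(z_{v,k})+\langle b_{v,k},z_v^\star-z_{v,k}\rangle\ge G_v(z_v^\star)-\langle g_{v,k},z_v^\star-z_{v,k}\rangle.$$
Together with~\eqref{eq:pass}, this shows that
\begin{align}
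\RR(\Pb_M)\ge\sum\nolimits_v\big[&G_v(z_v^\star)-\langle g_{v,k},z_v^\star-z_{v,k}\rangle\nonumber\\
&+E_{v,k-1}(z_{v,k})-E_{v,k}(z_{v,k})\big].\label{eq:onewindow}
\end{align}

\emph{Step 3: summing over windows.} Fix $v$, and write $\sigma=\psi_v(\Theta)$ and $\eta=\eta_v$. Let
$$L_j=\frac hj\sum\nolimits_{\theta:\,j(\theta)=j}\theta\mu_v(\theta),\qquad\text{so that}\quad\sum\nolimits_jL_j\le h\sigma.$$
The $(i,j)$ entries of $\nabla G_v$ and of $b_{v,k}$ both lie in $[0,L_j]$, the latter by~\eqref{eq:count}. Thus $\|g_{v,k}\|^2\le Mh^2\sigma^2$. Clipping does not increase the distance to $z_v^\star$, so
\begin{align*}
\|z_{v,k+1}-z_v^\star\|^2\le{}&\|z_{v,k}-z_v^\star\|^2+\eta^2\|g_{v,k}\|^2\\
&-2\eta\langle g_{v,k},z_v^\star-z_{v,k}\rangle.
\end{align*}
Summing over $k$, and using $\|z_{v,1}-z_v^\star\|^2\le Mh$ and $Kh\le T$,
$$\sum_k\langle g_{v,k},z_v^\star-z_{v,k}\rangle\le\frac{Mh}{2\eta}+\frac{\eta KMh^2\sigma^2}2\le Mh\sigma\sqrt T.$$

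The sum $E_{v,k}$ has at most $\theta$ cells of length $\theta$. For each of them, the derivative of $s_{k,M}$ in $z_{i,j(\theta)}$ has magnitude at most $\theta/j(\theta)$. Hence $|\partial E_{v,k}/\partial z_{i,j}|\le\Theta L_j/h$. An update moves $z_{i,j}$ by at most $\eta L_j$, so
$$|E_{v,k}(z_{v,k+1})-E_{v,k}(z_{v,k})|\le\eta M\Theta h\sigma^2.$$
The terms $E$ in~\eqref{eq:onewindow} therefore telescope with a total loss of at most $\sigma+M\Theta\sigma\sqrt T$. Adding over the nodes,
\begin{equation}\label{eq:sum}
\RR_T\ge K\sum\nolimits_vG_v(z_v^\star)-2M(H+\Theta)\Psi\sqrt T.
\end{equation}

\emph{Step 4: comparison with the optimum.} Concavity of $z^\star_{v,i}$ gives $Z_\theta(z_v^\star)\ge q_v(\theta)$. Hence
$$G_v(z_v^\star)\ge h(1-1/\e)\sum\nolimits_\theta\mu_v(\theta)q_v(\theta).$$
For the second bound, let $x=\sum_iz^\star_{v,i}(h)/h$. By concavity, $Z_\theta(z_v^\star)\ge x\theta$ for all $\theta$, and $q_v(\theta)\le x\theta$ for $\theta\ge h$. Since $r(\theta)=1$ for $\theta<h$, we have
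\begin{equation}\label{eq:slowq}
\min\{1,x\theta\}\ge(1-r(\theta))q_v(\theta)\quad\text{for all }\theta.
\end{equation}
Applying~\eqref{eq:poisson}, \eqref{eq:slowq} and~\eqref{eq:cheb} in turn,
$$G_v(z_v^\star)\ge h(1-\delta)\rho(\psi_v)\sum\nolimits_\theta\mu_v(\theta)q_v(\theta).$$
Thus $K\sum_vG_v(z_v^\star)\ge(h/H)\beta\,TQ$. Lemma~\ref{lem:sample}(b) gives $TQ\ge\RR_T^\star-(H+\Theta)\Psi$, and~\eqref{eq:main} follows from~\eqref{eq:sum}.
\end{IEEEproof}

An agent can go to the best node and wait there, so $\RR_T^\star\ge(T-D)\Psi/(|\VV|\Theta)$. The error in~\eqref{eq:main} is therefore at most $\epsilon\RR_T^\star$ once $T$ exceeds a polynomial in $|\VV|$, $M$, $H$, $\Theta$ and $1/\epsilon$.

\subsection{Large networks}
Exact maximization in step~4 enumerates up to $\Delta^H$ walks, where $\Delta$ is the largest out-degree. This is polynomial for fixed $H$, but $H$ must exceed $D$. We give two ways to avoid the enumeration.

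In the \emph{prize rule}, agent $i$ gives node $v$ a prize equal to the sum of $\mu s_{k,i}$ over the cells of $\mathcal C_{v,k}(\Pb_{i-1})$ that contain all of $W_k$. It picks a policy whose distinct nodes have total prize at least $\alpha$ times the maximum. This is an instance of orienteering for each possible first step. In~\eqref{eq:y} and~\eqref{eq:b}, we replace $\ell_k(I)$ by $\alpha h$ if $W_k\subseteq I$, and by $0$ otherwise. We replace~\eqref{eq:G} by
$$G_v(z)=h\sum\nolimits_\theta\mu_v(\theta)(1-r(\theta))\big(1-\e^{-\alpha Z_\theta(z)}\big).$$

The \emph{anchor rule} requires undirected graphs and an integer $L\ge\Theta$ that divides $h$. The agent spends the first $D$ slots on a fixed route to an anchor node of its choice. It then sweeps back and forth along a walk $w_1,\dots,w_L$ that starts at the anchor, taking $L$ slots per sweep. Step~4 maximizes over these at most $|\VV|\Delta^L$ policies. We replace $\ell_k(I)$ by $|I|$ if $I$ lies in one sweep of window $k$, and by $0$ otherwise. We multiply~\eqref{eq:G} by $1-\Theta/L$.

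\begin{cor}[Large networks]\label{cor:large}
The bound~\eqref{eq:main} holds
\begin{itemize}
\item[(a)] with $\beta=(1-\delta)^2\min_v\rho_\alpha(\psi_v)$ for the prize rule;
\item[(b)] with $\beta=(1-\Theta/L)(1-1/\e)$ for the anchor rule.
\end{itemize}
\end{cor}

\begin{IEEEproof}
In both cases $G_v$ is concave, the new $\ell_k(I)$ are at most the old ones, and the derivative bounds of Step~3 remain valid. We check~\eqref{eq:greedy}, the contribution of new cells in Step~2, and Step~4.

(a) The left side of~\eqref{eq:greedy} is at least the prize of the chosen policy. That prize is at least $\alpha$ times the expected prize of the random policy, which visits $v$ with probability at least $z^\star_{v,i}(h)$. This proves~\eqref{eq:greedy}. Now $\ell(I)\le\alpha\theta$, so~\eqref{eq:chord} becomes
$$1-s_{k,0}\ge\frac{\ell(I)}{\alpha\theta}\big(1-\e^{-\alpha Z_\theta}\big).$$
The sum in~\eqref{eq:count} becomes $\alpha h\max\{0,\theta-H+1\}$, which is at least $\alpha h\theta(1-r(\theta))$. The new cells thus contribute at least $G_v$. Finally, use $Z_\theta(z_v^\star)\ge x\theta$, and then~\eqref{eq:cheb}, \eqref{eq:poisson}, \eqref{eq:slowq} and~\eqref{eq:cheb} again.

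(b) Take as the sweep the first $L$ active slots of the random policy. An interval of length $\theta$ inside a forward or backward sweep is hit with probability at least $z^\star_{v,i}(\theta)$, which proves~\eqref{eq:greedy}. The sum in~\eqref{eq:count} becomes $\theta(h/L)(L-\theta+1)\ge\theta h(1-\Theta/L)$, so the new cells contribute at least $G_v$. The first bound of Step~4 completes the proof.
\end{IEEEproof}

On a tree, orienteering with unit steps is solved exactly in polynomial time by dynamic programming, so $\alpha=1$. On any undirected graph, $\alpha=1/(2+\epsilon)$ is attainable in polynomial time for fixed $\epsilon>0$~\cite{CKP}. Take $H=\lceil D/\epsilon\rceil$. For slow rewards and long missions, part~(a) then gives a factor close to $\rho$ on trees, and close to $\rho_{1/2}\ge0.393$ on undirected graphs. Part~(b) is meant for fast rewards: its search depth does not depend on $D$.

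\subsection{Comments on implementation}
Algorithm~\ref{alg:main} passes the plan through the team once per window. The token and cloud arrangements of~\cite{RK} therefore apply. The forecasts are deterministic functions of the plans, so they can be kept at the nodes, on the server, or by any agent that receives the final plans.

Both theorems hold from every initial state. After a change of team or map, they apply to the remaining windows with no precomputation, as long as the two assumptions still hold.

In Theorem~\ref{thm:tuned}, plans may also be revised at any slot. After the pass for window $k$, allow any change to the unexecuted plan that does not lower the reward planned through $W_k$ plus $\sum_vE_{v,k}(z_{v,k})$. The sum of~\eqref{eq:onewindow} over $k$ is still a lower bound on the reward, because a revision can only raise the quantity that telescopes. So~\eqref{eq:main} is unchanged.

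\section{Limits of the design}
Call $\psi:[0,\infty)\to[0,\infty)$ a \emph{shape} if it is concave, nondecreasing and eventually constant, with $\psi(0)=0$, continuity at $0$, and $0<\psi'(0)<\infty$. A node has \emph{rate} $\lambda$ if $\psi_v(a)=\psi(\lambda a)$ at integer ages. By Lemma~\ref{lem:slow} in the appendix, $\delta\to0$ and $\rho(\psi_v)\to\rho(\psi)$ as $\lambda H\to0$. So Corollary~\ref{cor:large}(a) attains $\rho(\psi)-\epsilon$ in polynomial time on trees when $\lambda D$ is small and $T$ is large. The next result shows that this cannot be improved.

We use Feige's theorem~\cite{Feige} in the grouped form employed in~\cite{KPV}. For every $\gamma>0$ there are constants $n$ and $s$ for which the following problem is NP-hard. We are given a universe $U$ and sets $S_{g,b}\subseteq U$ of size $s$, where $g\in\{1,\dots,p\}$ and $b\in\mathbb Z_n$. We must distinguish two cases.
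\begin{itemize}
\item \emph{Yes}: there are $b_1,\dots,b_p$ such that the sets $S_{g,b_g}$ partition $U$.
\item \emph{No}: for every $l$, any $l$ of the sets cover at most a fraction $1-\e^{-l/p}+\gamma$ of $U$.
\end{itemize}
The usual statement has $(1-1/p)^l$ in place of $\e^{-l/p}$ and requires $l\le c\,p$ for an arbitrary constant $c$. The form above follows by taking $c=\ln(1/\gamma)$, a smaller error, and $p$ large.

\begin{thm}[Hardness for every shape]\label{thm:hard}
For every shape $\psi$ and $\epsilon>0$ there is a $D$ such that, for every sufficiently small fixed $\lambda>0$, there is a $T_0$ with the following property. For any polynomially bounded $T\ge T_0$, it is NP-hard to find a schedule with reward at least $(\rho(\psi)+\epsilon)\RR_T^\star$. This holds when each $\GG^i$ is an undirected tree, with loops, of diameter at most $D$, and each node has either zero reward or rate $\lambda$.
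\end{thm}

\begin{IEEEproof}
Choose $m_0>0$ with $\EE\psi(m_0\xi)/\psi(m_0)\le\rho(\psi)+\epsilon/4$. Choose $\gamma>0$ with $3\gamma m_0\psi'(0)/\psi(m_0)\le\epsilon/4$, and take an instance of the covering problem for this $\gamma$. Put
$$w=\lceil s/\gamma\rceil,\quad D=2(w+s),\quad N=\lceil m_0/(\lambda D)\rceil,$$
and $m=ND$. For small $\lambda$ we have $N\ge1/\gamma$. Also $\lambda m\to m_0$ as $\lambda\to0$.

The nodes of rate $\lambda$ are the pairs $(c,u)$ with $c\in\{1,\dots,nN\}$ and $u\in U$. Let $B=nN|U|$ be their number. There is one agent for each pair $(g,b)$. Its tree has a private root and one leg for each $c$. The leg is a path of $w$ private waypoints followed by the $s$ nodes $(c,u)$ with $u\in S_{g,b+c}$. Different legs use different values of $c$, so the graph is a tree of diameter at most $D$. Each agent starts at its root.

In the Yes case, agent $(g,b)$ cycles through the $N$ legs with $b+c\equiv b_g\pmod n$. Each round trip takes $D$ slots. For each $c$ and $g$, some agent then serves the nodes $(c,u)$ with $u\in S_{g,b_g}$. So every reward node is visited with period $m$, and by Lemma~\ref{lem:cells},
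$$\RR_T^\star\ge B\,(T/m-2)\,\psi(\lambda m).$$

In the No case, fix any schedule and any $\theta$ consecutive slots. An agent reaches the reward nodes of at most $1+\theta/(2w)$ legs in these slots. If $l_c$ agents reach reward nodes with first coordinate $c$, the average of $l_c/p$ over $c$ is therefore at most
$$\frac1N\Big(1+\frac\theta{2w}\Big)\le\gamma+(1+\gamma)\frac\theta m.$$
By the No condition and concavity, the fraction of reward nodes visited is at most
$$1-\e^{-\gamma-(1+\gamma)\theta/m}+\gamma\le1-\e^{-\theta/m}+3\gamma.$$
At most $T+\Theta$ intervals of length $\theta\le\Theta$ meet $[1,T]$. We have $\sum_\theta\mu_v(\theta)\le\lambda\psi'(0)$ and $\psi_v(a)\le\psi(\lambda a)$ for real $a$. Lemma~\ref{lem:cells} and the identity in~\eqref{eq:poisson} now give
$$\RR_T^\star\le B\,\frac{T+\Theta}m\big[\EE\psi(\lambda m\xi)+3\gamma\lambda m\psi'(0)\big].$$
As $T\to\infty$ and then $\lambda\to0$, the ratio of the No bound to the Yes bound tends to at most $\rho(\psi)+\epsilon/2$. This ratio does not depend on the covering instance, which proves the claim.
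\end{IEEEproof}

Our terms summarize the future of a node, and leave the geometry to the route search. One might hope to summarize the geometry too, by weighting far nodes according to their distance. Say that a one-agent controller is \emph{distance-based with range $H$} if it uses only the following information:
\begin{itemize}
\item the subgraph within distance $H$ of the positions that it has occupied;
\item the reward function and age of every node with nonzero reward;
\item the distances from that subgraph to those nodes.
\end{itemize}
It may combine this information in any way, with memory and randomness.

\begin{thm}[The window must scale with the diameter]\label{thm:horizon}
Let $l\ge2$, $H<l$ and $T\ge8l$. For every distance-based controller with range $H$, there is an undirected one-agent instance with $D=4l$ and $\Theta=2l$ on which its expected reward is at most $(4/D)\RR_T^\star$.
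\end{thm}

\begin{IEEEproof}
Build a tree with $T^2$ spokes of length $l$ from the starting node. Attach $2l$ legs of length $l$ to the end of each spoke. The leaves have reward $\min\{a,2l\}$ and initial age $2l$, and the other nodes have zero reward. Choose one spoke uniformly at random and join its $2l$ leaves in a cycle.

The optimum reaches this cycle and follows it, so $\RR_T^\star\ge2l(T-2l)\ge3lT/2$. Until the controller enters the chosen spoke, its information is the same as on the tree without the cycle. On that tree it enters at most $T$ spokes. It therefore enters the chosen spoke with probability at most $1/T$, and in that event it collects at most $2lT$.

On the tree, any $2l$ consecutive slots contain visits to at most one leaf, so Lemma~\ref{lem:cells} bounds the reward by $T+2l$. The expected reward is thus at most $T+4l\le3T/2\le\RR_T^\star/l$. Some fixed choice of the spoke satisfies the same bound.
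\end{IEEEproof}

For one agent and $T$ large compared with $\Theta$ and $H$, Theorems~\ref{thm:closed} and~\ref{thm:horizon} together show that the range needed for a constant factor is of order $D$.

\section{Examples}
We first show that the nodal terms are needed. Take one agent on a complete graph with $\Theta$ nodes, all of initial age $\Theta$, and let $H<N<\Theta$. Give $N$ heavy nodes the reward $\min\{a,\Theta\}/(N-H)$, and the other, light, nodes the reward $\min\{a,\Theta\}/\Theta$.

Without nodal terms, the agent never visits a light node. Indeed, suppose that its plan has such a visit. Dropping it loses at most $1$. At least $N-H+1$ heavy nodes are outside the plan, and one of them has age at least $N-H$ at the start of the window. Visiting that node instead gains more than $1$.

The long-run reward per slot is therefore at most $N/(N-H)$. A cycle through all the nodes earns $N/(N-H)+1-N/\Theta$. For $H\ll N\ll\Theta$, the plain scheme gets at most about half of the optimum. With the terminal reward~\eqref{eq:closed}, it gets at least $1-1/\e-1/H$ of the optimum in the long run.

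Next we evaluate the constants. For a ramp $\psi(a)=\min\{a,1\}$, the infimum in~\eqref{eq:rho} is attained at $m=1$, and $\rho_\alpha=1-\e^{-\alpha}$. For event detection, $\psi(a)=1-\e^{-a}$ and
$$\rho_\alpha=\inf_{m>0}\frac{m}{(1+m/\alpha)(1-\e^{-m})}.$$
The minimizer is the positive root of $\e^m=1+m+m^2/\alpha$. This gives $m\approx1.793$ for $\alpha=1$ and $m\approx3.214$ for $\alpha=1/2$. The table lists the limiting factors for slow rewards and long missions, rounded down.

\begin{center}
\begin{tabular}{lcc}
\hline
 & ramp & event detection\\
\hline
Trees (optimal unless P$=$NP) & $0.632$ & $0.770$\\
All undirected graphs & $0.393$ & $0.450$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
For saturating rewards and windows longer than the travel diameter, nodal terms turn sequential greedy planning into a policy with a guarantee over long missions. For slow rewards on trees, or on graphs of bounded diameter, the guarantee is the best possible in polynomial time unless P$=$NP.

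Three cases are not settled here. Our bounds do not cover missions that are short compared with the saturation time. On large networks with recovery times of all scales, Theorem~\ref{thm:tuned} applies, but we give no polynomial-time implementation of it. Finally, the hardness proof gives different agents different graphs, so identical agents may admit better factors.

\section*{Appendix}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\textbf{[Proof of Lemma~\ref{lem:cells}]}
Suppose that $v$ is visited at time $t$ and was last visited at time $t-a$. The visit closes the cells of $v$ that contain $t$ and start after $t-a$. There are $\min\{a,\theta\}$ such cells of length $\theta$, and by~\eqref{eq:mix} their total weight is $\psi_v(a)$. The total reward is thus the weight of the cells that are hit during the mission and were open at its start. This weight is monotone in the set of visits. \boxend

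\textbf{[Proof of Lemma~\ref{lem:sample}]}
Fix an optimal schedule. Let $N_{v,i}(j)$ be the number of integer intervals of length $j$ that contain a visit of agent $i$ to $v$ at a time in $[1,T]$. If there is no such visit, it is zero. Otherwise, if the gaps between the visits are $a_1,a_2,\dots$, then
$$N_{v,i}(j)=j+\sum\nolimits_l\min\{a_l,j\}.$$
So $N_{v,i}$ is concave and nondecreasing, vanishes at $0$, and is at most $T+j$. Put $z^\star_{v,i}(j)=N_{v,i}(j)/(T+H)$.

(a) Let $\omega(t)$ be the position of agent $i$ in the optimal schedule, extended to all integers $t$ by waiting at both ends. Draw $u$ uniformly from the $T+H$ integers $1-H,\dots,T$. The random policy uses the first $D$ slots to reach $\omega(u)$, which Assumption~\ref{as:graph} allows. In the active slots it visits $\omega(u+1),\dots,\omega(u+h)$.

The active slots of $W_k$ in $I$ correspond to an interval $J\subseteq[1,h]$ of length $j=\ell_k(I)$. Each interval counted by $N_{v,i}(j)$ equals $J+u$ for exactly one admissible $u$. So the cell is hit with probability at least $z^\star_{v,i}(j)$.

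(b) For $\theta\le\Theta$, the number of cells of $v$ with length $\theta$ that the optimal schedule hits is at most
$$\min\Big\{T+\Theta,\ \sum\nolimits_iN_{v,i}(\theta)\Big\}\le(T+H+\Theta)\,q_v(\theta).$$
Lemma~\ref{lem:cells} gives the bound on $\RR_T^\star$. Finally, $Q\le\sum_v\psi_v(1)\le\Psi$. \boxend

\begin{lem}\label{lem:slow}
Let every reward node have shape $\psi$ and rate at most $\lambda$. Then $\delta\to0$ and $\rho_\alpha(\psi_v)\to\rho_\alpha(\psi)$ as $\lambda H\to0$.
\end{lem}

\begin{IEEEproof}
Let $L=\lceil\sqrt{H/\lambda}\rceil$. Then $\lambda L\to0$, $H/L\to0$ and $L\to\infty$. Let $\zeta=\psi'(\lambda L)/\psi'(0)$, using right derivatives, so that $\zeta\to1$.

Consider a node of rate $\lambda_v\le\lambda$. For $1\le a\le L$, its increment $\psi_v(a)-\psi_v(a-1)=\sum_{\theta\ge a}\mu_v(\theta)$ lies between $\zeta\lambda_v\psi'(0)$ and $\lambda_v\psi'(0)$. So at most a fraction $1-\zeta$ of the mass of $\mu_v$ lies below $L$, and $\delta\le1-\zeta+H/L$.

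For real $a\le L$, the same bounds give $\psi_v(a)\ge\zeta\psi(\lambda_va)$. For $a>L$, concavity gives
$$\psi_v(a)\ge\psi(\lambda_v\lfloor a\rfloor)\ge(1-1/L)\psi(\lambda_va).$$
Also $\psi_v(a)\le\psi(\lambda_va)$ for all $a$. So the ratio of these two functions tends to one uniformly. Since~\eqref{eq:rho} is unchanged by rescaling time, the claim follows.
\end{IEEEproof}

\end{document}
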